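# A short proof that globally feedback linearizable systems are universal for analog computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback can give a lasting memory to a circuit that would otherwise forget its inputs. Maass, Joshi and Sontag made this precise for noise-free, globally feedback linearizable systems of dimension $n$. With a memoryless feedback and readout, and after a brief initializing input, any such system reproduces the responses of any smooth equation $z^{(n)}=G(z,\dots,z^{(n-1)})+u$. We give a shorter, self-contained proof of their theorem, including its uniform bounds and its version for several equations. The published proof invokes a normal form theorem, solves a steering problem, and joins two trajectories. We instead write down the whole simulating trajectory in one formula and verify it by a telescoping sum. The resulting initializing input needs no knowledge of future inputs.

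## 1 Introduction

Generic recurrent circuits of neurons can process input streams in real time, as long as the task depends only on the recent past [1]. Working memory and the accumulation of evidence call for more. Maass, Joshi and Sontag showed that, without noise, feedback removes this limitation for a large class $\mathcal S_n$ of systems: each of them can simulate every smooth $n$th order equation with an additive input [2, Theorem 2.1]. The definition of $\mathcal S_n$, the precise statement and the proof appear in the long version [3]. The result has since been applied to compliant robot bodies [4].

The proof in [3], which is the simplest that we know of, has three stages. It first converts the circuit into a chain of integrators, citing the normal form theorem for controllable linear systems [5, Chapter 5], [6]. It then uses controllability of that chain to steer it to the state that the simulated equation will have at time 1. Finally it joins the steering trajectory to the desired one.

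Here we start from the output. For an arbitrary function $\varphi$ we exhibit a trajectory of the circuit whose readout is $\varphi$, and then we let $\varphi$ fade from a fixed polynomial into the desired response. No theorem of control theory is used.

The ingredients are classical. The vectors $p_i$ below are the Horner basis that underlies the controller form [7]. Expressing state and input through one free function is the idea of flatness [8], developed for linear systems in [9]. Applying a cutoff to the free function is the usual patching device of behavioral systems theory [10, 11]. Our feedback and readout have the same form as those in [3]. The contribution is the shorter argument that these ideas give when combined.

## 2 Computational Theory

We consider circuits

$$x'(t)=f(x(t))+g(x(t))\,v(t),\qquad x(t)\in\mathbb R^n,\quad v(t)\in\mathbb R, \tag{1}$$

with smooth $f$ and $g$. For a scalar function $\varphi$ write $J\varphi=(\varphi,\varphi',\dots,\varphi^{(n-1)})$, regarded as a column vector. The equations to be simulated are

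$$z^{(n)}(t)=G(Jz(t))+u(t). \tag{2}$$

Inputs are locally integrable, and $x$ and $Jz$ are locally absolutely continuous. Relations involving inputs or highest derivatives hold almost everywhere, and everywhere if $u$ is continuous.

As in [3], the class $\mathcal S_n$ consists of the *globally feedback linearizable* systems (1). Thus (1) belongs to $\mathcal S_n$ if there are a matrix $A$ and a vector $b$ for which $b,Ab,\dots,A^{n-1}b$ is a basis of $\mathbb R^n$,[^1] a diffeomorphism $T$ of $\mathbb R^n$, and smooth functions $\alpha,\beta:\mathbb R^n\to\mathbb R$, with $\beta$ nowhere zero, such that

$$DT(x)\,\bigl[f(x)+g(x)(\alpha(x)+\beta(x)w)\bigr]=A\,T(x)+b\,w\qquad\text{for all }x,w. \tag{3}$$

By the chain rule, whenever $y'=Ay+bw$, the curve $x=T^{-1}(y)$ solves (1) with $v=\alpha(x)+\beta(x)w$.

**Theorem 2.1 (Maass, Joshi and Sontag).** *Let (1) belong to $\mathcal S_n$ and let $G:\mathbb R^n\to\mathbb R$ be smooth. There are a smooth feedback $K:\mathbb R^n\times\mathbb R\to\mathbb R$ and a smooth readout $h:\mathbb R^n\to\mathbb R$, depending only on the circuit and on $G$, such that (a) and (b) hold for every $x^0\in\mathbb R^n$ and $\tau>0$.*

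*(a) For every input $u$ and every solution $z$ of (2) on an interval $I=[0,t^*)$, $t^*\le\infty$, there is an input $u_0$, vanishing for $t\ge\tau$, such that the solution of*

$$x'=f(x)+g(x)\,K(x,u+u_0),\qquad x(0)=x^0, \tag{4}$$

*exists on $I$ and satisfies $h(x(t))=z(t)$ for all $t\in I$ with $t\ge\tau$.*

*(b) For every $c>0$ there is a $C>0$, independent of $u$, $z$ and $I$, such that if $|u|\le c$ and $\|Jz\|\le c$ on $I$, then $x$, $u_0$ and $K(x,u+u_0)$ are bounded by $C$ on $I$.*

*(c) Fix circuits from $\mathcal S_{n_1},\dots,\mathcal S_{n_k}$ and regard them as one system with $k$ inputs. With $k$ feedbacks and $k$ readouts it simulates, in the sense of (a) and (b), every system*

$$z_\ell^{(n_\ell)}=G_\ell(Jz_1,\dots,Jz_k)+u_\ell,\qquad \ell=1,\dots,k,$$

*with smooth $G_\ell$. Here $Jz_\ell$ has $n_\ell$ entries.*

The normalization in [3] is $x^0=0$ and $\tau=1$. Some initializing input $u_0$ is unavoidable: from a fixed state the circuit has only one response to $u$, whereas (2) has an $n$-parameter family of responses.

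**Proof.** *A trajectory for every output.* Since $A^nb$ is a combination of $b,\dots,A^{n-1}b$, there are numbers $q_0,\dots,q_n$ with $q_n=1$ and $\sum_{j=0}^n q_jA^jb=0$. Put $q=(q_0,\dots,q_{n-1})$ and

$$p_i=\sum_{j=i+1}^{n}q_jA^{j-i-1}b\qquad(-1\le i\le n).$$

Then $p_{-1}=p_n=0$, and $p_{i-1}-Ap_i=q_ib$ for $0\le i\le n$. For $0\le i<n$, the vector $p_i$ is $A^{n-1-i}b$ plus terms with lower powers of $A$. Hence the matrix $P$ with columns $p_0,\dots,p_{n-1}$ is invertible.

Let $\varphi$ be any function with $J\varphi$ locally absolutely continuous. The curve $y=PJ\varphi$ satisfies

$$y'-Ay=\sum_{i=0}^{n}(p_{i-1}-Ap_i)\,\varphi^{(i)}=b\,\bigl(q\cdot J\varphi+\varphi^{(n)}\bigr). \tag{5}$$

Let $H$ be the diffeomorphism $x\mapsto P^{-1}T(x)$, let $h$ be its first coordinate, and set

$$K(x,w)=\alpha(x)+\beta(x)\bigl[q\cdot H(x)+G(H(x))+w\bigr].$$

By (3) and (5), the curve $x=T^{-1}(y)=H^{-1}(J\varphi)$ satisfies

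$$x'=f(x)+g(x)\,K\bigl(x,\ \varphi^{(n)}-G(J\varphi)\bigr),\qquad h(x)=\varphi. \tag{6}$$

*Choice of the output.* Let $r(t)=\sum_{i=0}^{n-1}H_{i+1}(x^0)\,t^i/i!$, so that $Jr(0)=H(x^0)$. Fix a smooth function $\chi$ that equals 0 near $t=0$ and equals 1 for $t\ge\tau$. Take

$$\varphi=\chi z+(1-\chi)\,r,\qquad x=H^{-1}(J\varphi),\qquad u_0=\varphi^{(n)}-G(J\varphi)-u. \tag{7}$$

Near $t=0$ we have $\varphi=r$, so $x(0)=x^0$. By (6), $x$ solves (4) on $I$. It is the only solution, because the right-hand side of (4) is smooth in $x$ and affine in the input. For $t\ge\tau$ we have $\varphi=z$, so $h(x)=z$, and $u_0=0$ by (2). This proves (a).

*Bounds.* If $|u|\le c$ and $\|Jz\|\le c$, then (2) gives $|z^{(n)}|\le c+\max_{\|\zeta\|\le c}|G(\zeta)|$. The fixed functions $\chi$ and $(1-\chi)r$ are constant for $t\ge\tau$, so each of their derivatives is bounded on $[0,\infty)$. The product rule therefore bounds $\varphi,\dots,\varphi^{(n)}$ independently of $u$, $z$ and $I$. By (7), the quantities in (b) are fixed continuous functions of $\varphi,\dots,\varphi^{(n)}$ and $u$. This proves (b).

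*Several equations.* Construct $H^\ell$, $h^\ell$ and $\varphi_\ell$ as above for the $\ell$th circuit, whose state we call $x^\ell$. In its feedback replace $G(H(x))$ by $G_\ell(H^1(x^1),\dots,H^k(x^k))$. In (6) and (7) replace $G(J\varphi)$ by $G_\ell(J\varphi_1,\dots,J\varphi_k)$. Identity (5) does not involve $G$, and $H^\ell(x^\ell)=J\varphi_\ell$ for every $\ell$. So (6) holds for each circuit, and the arguments for (a) and (b) apply unchanged. ∎

Identity (5) has a simple meaning. The operator $\sum_j q_j(d/dt)^j$ annihilates the impulse response $e^{At}b$. Accordingly, once the linear system is on the trajectory $PJ\varphi$, the input $\sum_jq_j\varphi^{(j)}$ leaves nothing behind in its memory: the state records only the present derivatives of $\varphi$.

Formula (7) also shows that the initialization can be done online. After $z^{(n)}$ is eliminated by (2), the value $u_0(t)$ is a fixed function of $t$, $u(t)$ and $Jz(t)$. Steering towards $Jz(1)$, by contrast, requires advance knowledge of a state that depends on the input throughout $[0,1]$.

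## 3 Application to Circuits of Firing-Rate Neurons

The example given in [2] is the firing-rate model

$$x_i'=-\lambda_ix_i+\sigma\Bigl(\sum_{j=1}^na_{ij}x_j\Bigr)+b_iv,\qquad i=1,\dots,n, \tag{8}$$

with pairwise distinct $\lambda_i$, all $b_i\ne0$, and all $a_{ij}=0$. We keep these assumptions throughout this section.

Put $A=-\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The matrix with columns $b,Ab,\dots,A^{n-1}b$ is a Vandermonde matrix with rows scaled by the $b_i$, so it is invertible. Expanding the constant vector $\sigma(0)(1,\dots,1)$ in this basis writes it as $-Ax^*-bv^*$ for some $x^*$ and $v^*$. Then (3) holds with $T(x)=x-x^*$, $\alpha=v^*$ and $\beta=1$. Hence (8) belongs to $\mathcal S_n$.

For this circuit the trajectory in (5) can be checked at sight:

$$x_i=x_i^*+b_i\prod_{j\ne i}\Bigl(\frac{d}{dt}+\lambda_j\Bigr)\varphi,\qquad v=v^*+\prod_{j}\Bigl(\frac{d}{dt}+\lambda_j\Bigr)\varphi .$$

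Lagrange interpolation of the constant polynomial 1 at the points $-\lambda_i$ gives the readout, which is the same for every $G$:

$$h(x)=\sum_{i=1}^n\frac{x_i-x_i^*}{b_i\prod_{j\ne i}(\lambda_j-\lambda_i)}.$$

It is remarked in [2] that bounded responses can still be simulated when the input also passes through $\sigma$. Part (b) yields the following precise form of that remark.

**Corollary 3.1.** *Replace $b_iv$ by $b_i\sigma(v)$ in (8). Assume that $\sigma$ is smooth near 0 with $\sigma'(0)\ne0$, and that the circuit starts at a rest state $\bar x$ for $v=0$.[^2] For every smooth $G$ and all $c,\tau>0$ there are a smooth feedback and a smooth readout with which this circuit simulates, in the sense of Theorem 2.1(a), every solution of (2) with $|u|\le c$ and $\|Jz\|\le c$.*

**Proof.** Apply Theorem 2.1 to $\xi'=A\xi+bv$ with $\xi(0)=0$, obtaining $K$, $h$ and $C$. By the inverse function theorem there are $\delta>0$ and a smooth $\rho:\mathbb R\to\mathbb R$ such that $\sigma(\rho(s))=\sigma(0)+s$ for $|s|\le\delta$. We may take $\rho$ to have values in a neighborhood of 0 on which $\sigma$ is smooth. With $\varepsilon=\delta/C$, define

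$$\tilde K(x,w)=\rho\Bigl(\varepsilon K\Bigl(\frac{x-\bar x}{\varepsilon},w\Bigr)\Bigr),\qquad \tilde h(x)=h\Bigl(\frac{x-\bar x}{\varepsilon}\Bigr).$$

Along the simulating trajectory $\xi$ we have $|\varepsilon K|\le\delta$. Thus $x=\bar x+\varepsilon\xi$ satisfies

$$x'=A(x-\bar x)+b\,\bigl[\sigma(\tilde K(x,u+u_0))-\sigma(0)\bigr].$$

Since $\bar x$ is a rest state, this is the closed-loop equation of the modified circuit. Its solution is unique, because the right-hand side is smooth and $u+u_0$ is bounded. Finally, $\tilde h(x)=h(\xi)=z$ for $t\ge\tau$. ∎

## 4 Discussion

The universality theorem of [2, 3] follows from identity (5) and the choice (7). Identity (5) supplies, by one line of computation, what the earlier proof takes from the normal form theorem. The choice (7) makes the steering problem and the joining of trajectories unnecessary. It also reduces the uniform bounds to the product rule, since the transient and the simulation are given by the same formula.

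As in the original theorem, the circuit is free of noise, and the feedback may be any smooth function of the full state and the input. The separate result of [2] on finite state machines under noise (Theorem 2.2 there) is not treated here.

## Footnotes

[^1]: This is the rank condition for controllability. If controllability is defined by the ability to steer between states, the rank condition follows at once. Were $A^mb$ a combination of $b,\dots,A^{m-1}b$ for some $m<n$, these vectors would span a proper $A$-invariant subspace containing $b$, which no trajectory from 0 could leave.

[^2]: That is, $\lambda_i\bar x_i=(1+b_i)\sigma(0)$ for all $i$. Such a state exists if all $\lambda_i\ne0$. If $\sigma(0)=0$, as for $\tanh$, one can take $\bar x=0$.
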